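# Zero-Leakage Optimizers of Minimum Entropy: Tight Bounds and the Exact Causal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder observes useful data $Y$, correlated with a private attribute $X$, and produces a message $U$ that is independent of $X$ and, together with $X$, determines $Y$. Zamani, Oechtering, Gündüz and Skoglund used such a message in a two-part zero-leakage code. They bounded its minimum entropy from above by $\log(\operatorname{null}(P_{X|Y})+1)$ and from below by a linear program. We study how far these bounds can be improved, for finite sources that admit such a $U$. The upper bound is attained, at arbitrarily large values within five bits of $\log|\mathcal Y|$, by sources in which $Y$ is uniform on three symbols given each value of $X$. We replace the linear program by a stronger lower bound $\mathcal R$ and prove that $\mathcal R$ is the exact rate for i.i.d. blocks under causal decoding. Hence no additive lower bound exceeds $\mathcal R$. For unrestricted decoding, a converse over finite fields gives the exact rate of a family of sources. It shows that the worst-case ratio of the rate to the linear program is exactly $|\mathcal X|$ when $|\mathcal X|\ge3$. The unrestricted rate can be smaller than $\mathcal R$, and we do not determine it in general.

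## I. Introduction

Let the random variable (RV) $Y$ be useful data and let $X$ be a private attribute correlated with it. An encoder that shares a key with a decoder must convey $Y$ losslessly through a message that is independent of $X$. The two-part code of [2] sends $X$ under a one-time pad, followed by an RV $U$ that is independent of $X$ and determines $Y$ once $X$ is known. In [1], $U$ is also required to be generated from $Y$ alone, which makes it an optimizer of a zero-leakage privacy mechanism problem. The length of the second part is then governed by the least entropy $\mathcal K$ of such an optimizer. Within one bit, $\mathcal K$ is also the least average length of a keyless zero-error code whose randomized encoder sees only $Y$, whose decoder knows $X$, and whose message is independent of $X$.

In [1], $\mathcal K$ is bounded from above using the cardinality bound of [3], and from below by a linear program. In [4], these optimizers are called *perfect functional representations*. Their existence is characterized there through partitions of $\mathcal X$ and shown to be NP-complete to decide, but their entropy is not studied.

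If $U$ may depend on both $X$ and $Y$, its least entropy is that of a minimum entropy coupling. This quantity is known within a constant number of bits [5]–[8], and it is applied to private coding in [9]. A causal version of it is considered in [10]. If instead the independence of $U$ and $X$ is dropped, one obtains zero-error coding with side information [11], [12].

In this work we keep both requirements and obtain the following results for finite sources that admit an optimizer.

- The upper bound of [1] is attained, with $\mathcal K\ge\log|\mathcal Y|-5$, by arbitrarily large sources for which dropping either requirement reduces the cost to at most five bits (Theorem 1).
- A single-letter quantity $\mathcal R$ lies between the linear program and $\mathcal K$. It is the exact rate for i.i.d. blocks under causal decoding (Theorem 2 and Corollary 1).
- For every $|\mathcal X|\ge3$, the linear program can be too small by a factor arbitrarily close to $|\mathcal X|$, at every block length and with unrestricted decoding. No larger factor is possible (Theorems 3 and 4).

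Several ideas come from elsewhere. The first construction combines the classification of Boolean affine functions on a slice, see [15], with local linearity checks as in [16]. The causal code reuses leftover randomness, as the interval algorithm does [17], and we analyze it by the travelling-wave comparison method for monotone recursions [18]. Partitions of product sets into boxes are studied in [13], and parity arguments for them appear in [14].

## II. System Model and Problem Formulation

The alphabets $\mathcal X$ and $\mathcal Y$ are finite, both marginals have full support, and logarithms are to base 2. Let $\mathcal U^1(P_{XY})$ be the set of discrete RVs $U$ with

$$I(X;U)=0,\qquad X-Y-U,\qquad H(Y|X,U)=0. \tag{1}$$

Let $\hat{\mathcal P}$ be the set of distributions for which $\mathcal U^1$ is nonempty. By [1, Lemma 2], this is the class defined there by $g_0=h_0$, and $\mathcal U^1$ is the set of optimizers of these two privacy problems. For $P_{XY}\in\hat{\mathcal P}$ put

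$$\mathcal K(P_{XY})=\min_{U\in\mathcal U^1(P_{XY})}H(U).$$

Let $H^*$ be the same minimum without the Markov condition.

We recall the bounds of [1]. Define

$$\Lambda=\min\Big\{h:\ \exists\, a\ge0,\ \ H(Y|X=x)+\sum_yP_{Y|X}(y|x)a_y=h\ \ \forall x\Big\}. \tag{2}$$

This is the lower linear program of [1, Theorem 1] with its constraints rearranged. That theorem states that

$$\Lambda\le\mathcal K\le\log(\operatorname{null}(P_{X|Y})+1), \tag{3}$$

where null denotes the dimension of the null space. The theorem also bounds $\mathcal K$ by maximizing $h$, with or without a cap at the right side of (3). Adding a constant to all $a_y$ raises $h$ by that constant, so these maxima do not improve (3).

Let $\mathbb L(P_{XY},M)$ be the least average length of a lossless prefix-free code with a uniform key of size $M$ whose message is independent of $X$. By [1, Theorem 2],

$$\mathbb L(P_{XY},|\mathcal X|)\le\mathcal K+1+\lceil\log|\mathcal X|\rceil. \tag{4}$$

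For i.i.d. blocks put $\mathcal K_n=\mathcal K(P_{XY}^{\otimes n})$. This sequence is subadditive, so

$$\mathcal K_\infty=\lim_n\mathcal K_n/n=\inf_n\mathcal K_n/n.$$

Call $U\in\mathcal U^1(P_{XY}^{\otimes n})$ *causal* if $Y_i$ is a function of $(U,X_1,\dots,X_i)$ for every $i$. The encoder still sees all of $Y^n$. Let $\mathcal K_n^{\rm c}\ge\mathcal K_n$ be the infimum of $H(U)$ over causal $U$.

Finally, $H_\alpha(U)=\frac1{1-\alpha}\log\sum_uP_U(u)^\alpha$ is the Rényi entropy. For $\alpha>1$ it is at most $H(U)$.

## III. Main Results

In this section, we first describe $\mathcal U^1$ combinatorially and show that the upper bound in (3) is attained. We then find the causal rate and turn to unrestricted decoding.

Let $S_y=\{x:P_{Y|X}(y|x)>0\}$. A *cover* is a set $E\subseteq\mathcal Y$ such that the sets $S_y$, $y\in E$, partition $\mathcal X$. The next lemma is essentially [4, Lemma 2 and Theorem 2]. We prove it in the form that we need.

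**Lemma 1.** *Let $P_{XY}\in\hat{\mathcal P}$. Then $P_{Y|X}(y|x)=w_y\mathbf 1\{x\in S_y\}$ for some $w_y>0$. Moreover, $U\in\mathcal U^1$ if and only if $U$ is independent of $X$ and there are covers $E(u)$ such that*

$$w=\sum_uP_U(u)\mathbf 1_{E(u)} \tag{5}$$

*and $Y$ is the member of $E(U)$ with $X\in S_Y$. Every decomposition of the form (5) defines such a $U$, and*

$$P_{U|Y}(u|y)=P_U(u)\mathbf 1\{y\in E(u)\}/w_y .$$

*Proof.* For $U\in\mathcal U^1$ we have $P_U(u)P(y|x,u)=P(y|x)P(u|y)$. Put $E(u)=\{y:P(u|y)>0\}$. Since $P(\cdot|x,u)$ is a point mass, each $x$ lies in $S_y$ for exactly one $y\in E(u)$, and for this $y$ we have $P_U(u)=P(y|x)P(u|y)$. Summing over the $u$ with $y\in E(u)$ gives $P(y|x)=\mathbb P(y\in E(U))$ for every $x\in S_y$.

Conversely, the construction from (5) has the right conditional law of $Y$ given $X$. It gives $P(u|x,y)=P_U(u)\mathbf 1\{y\in E(u)\}/w_y$, which does not depend on $x$. ∎

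We will use the following elementary fact, a special case of the classification mentioned in the introduction.

**Lemma 2.** *Let $z$ be a real function on the 3-subsets of a 9-element set. Suppose that its values on the blocks of every partition into 3-subsets sum to $\tau$. Then $z(B)=\sum_{i\in B}\mu_i$ for some $\mu$ with $\sum_i\mu_i=\tau$. If $z$ takes values in $\{0,1\}$ and $\tau=1$, then $\mu$ is the indicator of one point.*

*Proof.* Fix $i\ne j$ and let $D,D'$ be disjoint pairs avoiding $i,j$. The blocks $D+i$, $D'+j$ and the blocks $D+j$, $D'+i$ are completed to a partition by the same third block. Hence $z(D+i)-z(D+j)$ is unchanged when $D$ is replaced by $D'$. Any two pairs among seven points are both disjoint from a third pair, so this difference is a number $\delta_{ij}$ independent of $D$.

Taking $D$ to avoid $i,j,l$ shows $\delta_{ij}+\delta_{jl}=\delta_{il}$. Thus $\delta_{ij}=\mu_i-\mu_j$ for some $\mu$. The function $z(B)-\sum_{i\in B}\mu_i$ is invariant under exchanging one point, so it is constant, and we absorb it into $\mu$. Summing over a partition gives $\sum_i\mu_i=\tau$.

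In the Boolean case $\delta_{ij}\in\{0,\pm1\}$, so $\mu=\beta+\mathbf 1_I$ and $z(B)=3\beta+|B\cap I|$. Then $3\beta$ is an integer and $9\beta+|I|=1$, so $|I|\in\{1,4,7\}$. For $|I|=4$ or $7$, the quantity $|B\cap I|$ takes at least three values. Hence $|I|=1$ and $\beta=0$. ∎

**Theorem 1.** *For every $r\ge2$ and $m=3^r$ there is $P_{XY}\in\hat{\mathcal P}$ in which every $P_{Y|X=x}$ is uniform on three symbols, every $|S_y|\le13$, and*

$$\mathcal K=\log m=\log(\operatorname{null}(P_{X|Y})+1)\ge\log|\mathcal Y|-5 .$$

*In contrast, if $P_{XY}\in\hat{\mathcal P}$ and every $P_{Y|X=x}$ has at most two symbols in its support, then $\mathcal K\le2$.*

*Proof.* Let $\Omega=\mathbb F_3^r$ have standard basis $d_1,\dots,d_r$. Consider the planes

$$\Pi=\operatorname{span}(v,d_{i+1}),\qquad 1\le i<r,\quad 0\ne v\in\operatorname{span}(d_1,\dots,d_i).$$

There are $\sum_{i=1}^{r-1}(3^i-1)/2\le m/4$ of them, and every nonzero vector lies in at least one.

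A plane $\Pi$ divides $\Omega$ into nine equal *cells*, the level sets of $\omega\mapsto(\xi\cdot\omega)_{\xi\in\Pi}$. For nonzero $\xi\in\Pi$, each hyperplane $G_{\xi,a}=\{\omega:\xi\cdot\omega=a\}$ is a union of three cells.

Let $\mathcal Y$ consist of the pairs $(\Pi,B)$, where $B$ is a union of three cells of $\Pi$. Then $|\mathcal Y|\le\binom93m/4=21m$. Let $\mathcal X$ consist of the following triples of symbols.

1. For each $\Pi$, take all triples $\{(\Pi,B_1),(\Pi,B_2),(\Pi,B_3)\}$ in which $B_1,B_2,B_3$ partition $\Omega$.
2. For each direction $\pm\xi$, list the planes containing it in any order. For consecutive planes $\Pi,\Pi'$ and each $a\in\mathbb F_3$, take the triple $\{(\Pi,G_{\xi,a}),(\Pi',G_{\xi,a+1}),(\Pi',G_{\xi,a+2})\}$.

Let $X$ be uniform on $\mathcal X$, and let $Y$ be a uniform member of the triple $X$. A symbol lies in 10 triples of the first kind and at most 3 of the second, so $|S_y|\le13$.

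A cover is a set of symbols that meets each triple exactly once. The three sets in any triple partition $\Omega$, so $E_\omega=\{(\Pi,B):\omega\in B\}$ is a cover for each $\omega\in\Omega$. Averaging over $\omega$ gives $w_y=1/3$, and hence $P_{XY}\in\hat{\mathcal P}$.

The $m$ vectors $\mathbf 1_{E_\omega}$ are linearly independent. Indeed, the coefficients of a linear relation among them sum to zero on every affine hyperplane, so their Fourier transform vanishes.

Now let $z\in\mathbb R^{\mathcal Y}$ sum to $\tau$ on every triple. By Lemma 2, $z(\Pi,\cdot)$ is given by a signed measure $\mu_\Pi$ on the cells of $\Pi$. Comparing a triple of the second kind with the triple $\{(\Pi',G_{\xi,a}):a\in\mathbb F_3\}$ shows that $z(\Pi,G_{\xi,a})$ does not depend on $\Pi$. We apply this twice.

First let $z=\mathbf 1_E$ for a cover $E$. Each $\mu_\Pi$ selects one cell, that is, a linear functional on $\Pi$. These functionals agree on common directions, so they define a function $f$ on $\mathbb F_3^r$ that is linear on each of our planes. In particular $f(v\pm d_{i+1})=f(v)\pm f(d_{i+1})$. By induction $f(\xi)=\xi\cdot\omega$, where $\omega_i=f(d_i)$. Thus $E=E_\omega$.

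By linear independence, $E(U)$ is therefore uniform on these $m$ covers for every $U\in\mathcal U^1$. Hence $\mathcal K=\log m\ge\log|\mathcal Y|-5$.

Next let $\tau=0$. The four hyperplanes of $\Pi$ through a given cell contain every other cell exactly once, so their values sum to three times the measure of that cell. Thus $z$ is determined by its values on hyperplanes. There are $(m-1)/2$ directions, and the three values in each direction sum to zero. The incidence matrix of triples and symbols therefore has nullity at most $m-1$. The differences $\mathbf 1_{E_\omega}-\mathbf 1_{E_0}$ show equality. Finally, $P_{X|Y}$ is obtained from this matrix by scaling rows and columns, so it has the same nullity.

For the last claim, join two symbols if they lie in the support of a common $P_{Y|X=x}$. On a connected component, a cover is determined by whether it contains one chosen symbol. Choices on different components can be combined freely. So (5) only asks for one event of prescribed probability per component. By binary expansion, an RV with $P_U(j)=2^{-j}$, $j\ge1$, has events of every probability, and its entropy is 2. ∎

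Before stating the new lower bound we need some notation. Let $\mathcal E$ be the set of covers that have positive probability in at least one decomposition (5). For $\mu\in\mathbb R^{\mathcal E}$ write $\bar\mu=\sum_E\mu_E\mathbf 1_E$. For every $x$,

$$\sum_{y:\,x\in S_y}\bar\mu_y=\sum_E\mu_E. \tag{6}$$

Averaging decompositions gives a probability vector $\pi$ on $\mathcal E$ with $\bar\pi=w$ and $\pi_{\min}=\min_E\pi_E>0$. Define

$$\nu(z)=\max\Big\{\sum_{E\in\mathcal E}\mu_E:\ \mu\ge0,\ \bar\mu\le z\Big\},\qquad \mathcal R=\sup_{\alpha>1}\frac{\log\nu(w^\alpha)}{1-\alpha}, \tag{7}$$

where powers are taken entrywise. At $\alpha=1$ this is essentially the program used in [4] to test existence. By (6), $\nu(w)=1$, and so $\mathcal R\ge0$.

Since $\nu(w^\alpha)\le|\mathcal E|\max_E\min_{y\in E}w_y^\alpha$, letting $\alpha\to\infty$ gives

$$\mathcal R\ge\min_{E\in\mathcal E}\max_{y\in E}\log(1/w_y). \tag{8}$$

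Next we describe the causal codes. The only *tree* of depth 0 consists of the empty word. A tree of depth $n$ is a set $\{(y,y'):y\in E,\ y'\in T^y\}$, where $E\in\mathcal E$ and each $T^y$ is a tree of depth $n-1$. Trees are covers for $P_{XY}^{\otimes n}$, and a decomposition of $w^{\otimes n}$ into trees defines a causal $U$.

Let $\mathcal D_n$ be the convex cone generated by the indicators of trees of depth $n$. The *mass* of an element of $\mathcal D_n$ is the sum of its coefficients. As in (6), the mass does not depend on the representation. We need the following gluing property.

> **(G)** If $z^y\in\mathcal D_{n-1}$ for all $y$, and the vector of their masses lies in $\mathcal D_1$, then the vector $(y,y')\mapsto z^y(y')$ lies in $\mathcal D_n$.

To prove (G), write the vector of masses as $\bar\mu$ with $\mu\ge0$. For each $E$ with $\mu_E>0$, draw the subtrees $T^y$, $y\in E$, from the normalized decompositions of the $z^y$. Summing the expected indicators with weights $\mu_E$ gives the required vector. In particular, $w^{\otimes n}\in\mathcal D_n$.

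For $t>0$, let $F_n(t)$ be the largest $j$ for which there are trees $T_1,\dots,T_j$, not necessarily distinct, with

$$tw^{\otimes n}-\sum_{i=1}^j\mathbf 1_{T_i}\in\mathcal D_n .$$

Every smaller $j\ge0$ has the same property, and $F_0(t)=\lfloor t\rfloor$.

**Lemma 3.** *Let $P_{XY}\in\hat{\mathcal P}$.*

*(a) Let $(j_E)_{E\in\mathcal E}$ be nonnegative integers with $tw-\bar j\in\mathcal D_1$ and $\bar j_y\le F_{n-1}(tw_y)$ for all $y$. Then $F_n(t)\ge\sum_Ej_E$.*

*(b) If $t\ge1$ and $F_n(t)\ge(1-\delta)t$, then $\mathcal K_n^{\rm c}\le1+\log t+\delta n\log|\mathcal Y|$.*

*Proof.* (a) For each $y$, choose $\bar j_y$ trees of depth $n-1$ whose removal from $tw_yw^{\otimes(n-1)}$ leaves some $z^y\in\mathcal D_{n-1}$. Take $j_E$ copies of each $E$. The symbol $y$ occurs in exactly $\bar j_y$ of these copies, and we attach its chosen trees to these occurrences. Removing the resulting trees from $tw^{\otimes n}$ leaves the vector with sections $z^y$. Their masses form the vector $tw-\bar j$, so (G) applies.

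(b) Give probability $1/t$ to each of the $F_n(t)\le t$ trees. The remainder of $w^{\otimes n}$ has mass at most $\delta$. By Carathéodory's theorem it is a nonnegative combination of at most $|\mathcal Y|^n$ trees. Conditioning on which of the two groups contains $U$ gives the bound. ∎

**Theorem 2.** *For every $P_{XY}\in\hat{\mathcal P}$,*

$$\mathcal K_n^{\rm c}\ge n\mathcal R\quad\text{for all }n,\qquad\lim_{n\to\infty}\frac{\mathcal K_n^{\rm c}}n=\mathcal R.$$

*In particular, $\mathcal K_\infty\le\mathcal R\le\mathcal K$.*

*Proof.* **Converse.** Fix $\alpha>1$ and put $\nu=\nu(w^\alpha)>0$. We show by induction that every causal $U$ of length $n$ satisfies

$$\sum_uP_U(u)^\alpha\le\nu^n. \tag{9}$$

This is trivial for $n=0$. For $n\ge1$, $U$ satisfies (1) for the pair $(X_1,Y_1)$, so Lemma 1 provides covers $E(u)\in\mathcal E$.

Condition on $(X_1,Y_1)=(x,y)$. The RV $U$ remains independent of $X_2^n$, because $Y_1$ is a function of $(U,X_1)$. The remaining pairs are still i.i.d., the Markov condition holds with kernel $P(u|y,y_2^n)$, and decoding is still causal. The conditional law of $U$ is $P_U(u)\mathbf 1\{y\in E(u)\}/w_y$. By induction,

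$$\sum_{u:\,y\in E(u)}P_U(u)^\alpha\le w_y^\alpha\nu^{n-1}.$$

Thus $\mu_E=\nu^{1-n}\sum_{u:E(u)=E}P_U(u)^\alpha$ is feasible for $\nu(w^\alpha)$, which proves (9). Now $H(U)\ge H_\alpha(U)$ gives $\mathcal K_n^{\rm c}\ge n\mathcal R$. For $n=1$ this reads $\mathcal R\le\mathcal K$, so $\mathcal R$ is finite.

**Achievability.** Fix $\epsilon>0$ and $0<\eta<1/3$.

*Step 1: tilted distributions.* For every $\theta>0$ we choose a probability vector $\mu^\theta$ on $\mathcal E$ with

$$\bar\mu^\theta_y\le2^{\theta(\mathcal R+\epsilon)}w_y^{1+\theta}\quad\text{for all }y. \tag{10}$$

For $\theta<\mathcal R/\epsilon$ we normalize an optimal solution of $\nu(w^{1+\theta})$, whose value is at least $2^{-\theta\mathcal R}$.

For $\theta\ge\mathcal R/\epsilon$ we take the point mass at a cover $E_*$ with $w_y\ge2^{-\mathcal R}$ for all $y\in E_*$. Such a cover exists by (8). On $E_*$, the right side of (10) is at least $2^{\theta\epsilon-\mathcal R}\ge1$.

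By (10), $\limsup_{\theta\to0}\bar\mu^\theta_y\le w_y$ for every $y$. Together with (6), this forces $\bar\mu^\theta\to w$ as $\theta\to0$. Since $\pi$ is strictly positive, $\mathcal D_1$ contains a neighbourhood of $\eta w$ in the linear span of the vectors $\mathbf 1_E$. Hence there is $\theta_0>0$ such that

$$w-(1-\eta)\bar\mu^\theta\in\mathcal D_1\quad\text{for }\theta\le\theta_0. \tag{11}$$

*Step 2: a comparison function.* Put

$$\rho=\mathcal R+2\epsilon,\qquad h_y=\log(1/w_y)-\rho,\qquad\ell=\max_y|h_y|.$$

Choose $\kappa>0$ so small that $\kappa\log(1/\pi_{\min})\le\theta_0$ and

$$\exp(\kappa h)-1\le\kappa(h+\epsilon)\quad\text{for }|h|\le\ell.$$

For real $s$ define

$$\phi(s)=2^{-\exp(-\kappa s)},\qquad\theta(s)=\kappa\exp(-\kappa s).$$

The function $\phi$ increases from 0 to 1. With $\theta=\theta(s)$, the choice of $\kappa$ gives

$$\phi(s-h_y)\ge\phi(s)\,2^{-\theta(h_y+\epsilon)}=\phi(s)\,2^{\theta(\mathcal R+\epsilon)}w_y^\theta .$$

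Combining this with (10),

$$\phi(s)\,\bar\mu_y^{\theta(s)}\le w_y\,\phi(s-h_y). \tag{12}$$

We also have, for all $s$ and all $0\le\gamma\le1-\eta$,

$$w-\gamma\phi(s)\,\bar\mu^{\theta(s)}\in\mathcal D_1. \tag{13}$$

If $\theta(s)\le\theta_0$, this follows from (11). Otherwise $\phi(s)\le\pi_{\min}$, so $\pi-\gamma\phi(s)\mu^{\theta(s)}\ge0$.

Choose $s_0$ so that $\theta(s)\ge\mathcal R/\epsilon$ for $s\le s_0+\ell$. Then

$$s\ge s_0\ \text{ and }\ \bar\mu_y^{\theta(s)}>0\quad\Longrightarrow\quad s-h_y\ge s_0. \tag{14}$$

This is clear if $s\ge s_0+\ell$. Otherwise $y\in E_*$, and so $h_y<0$.

*Step 3: induction.* For $n\ge1$ let

$$\delta_n=\frac{|\mathcal E|}{2^{s_0+b+n\rho}\,\phi(s_0)},$$

where $b$ is so large that $2^{s_0+b}\ge1/\eta$ and $\sum_{n\ge1}\delta_n\le\eta$. Put $\gamma_0=1-\eta$ and $\gamma_n=\gamma_{n-1}-\delta_n$, so that $\gamma_n\ge1-2\eta$. We claim that

$$F_n(t)\ge\gamma_n\,t\,\phi(s)\quad\text{whenever }s\ge s_0\text{ and }t=2^{s+b+n\rho}. \tag{15}$$

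For $n=0$ we have $\lfloor t\rfloor\ge(1-\eta)t$. For $n\ge1$ set

$$j_E=\big\lfloor\gamma_{n-1}\,t\,\phi(s)\,\mu_E^{\theta(s)}\big\rfloor .$$

By (13), $tw-\bar j\in\mathcal D_1$, since rounding down only adds nonnegative multiples of covers to the remainder.

Observe that $tw_y=2^{(s-h_y)+b+(n-1)\rho}$. If $\bar j_y>0$, then (14) allows us to apply the induction hypothesis at $s-h_y$. With (12) it gives

$$F_{n-1}(tw_y)\ge\gamma_{n-1}\,tw_y\,\phi(s-h_y)\ge\bar j_y .$$

Lemma 3(a) now yields

$$F_n(t)\ge\gamma_{n-1}t\phi(s)-|\mathcal E|\ge\gamma_nt\phi(s),$$

which proves (15).

Finally, fix $s\ge s_0$ with $\phi(s)\ge1-\eta$. Then $F_n(t)\ge(1-3\eta)t$, and Lemma 3(b) gives

$$\mathcal K_n^{\rm c}\le1+s+b+n\big(\mathcal R+2\epsilon+3\eta\log|\mathcal Y|\big).$$

The constants $s$ and $b$ do not depend on $n$. Let $n\to\infty$, and then let $\epsilon,\eta\to0$. ∎

Next we obtain converses that hold without causality. We use $\mathbb R$ with its usual absolute value, and finite fields with $|0|=0$ and $|a|=1$ for $a\ne0$.

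**Theorem 3.** *Let $P_{XY}\in\hat{\mathcal P}$, and let $\mathbb F$ be $\mathbb R$ or a finite field. Let $\lambda\in\mathbb F^{\mathcal X}$ satisfy $\sum_x\lambda_x=1$, and put $q_y=|\sum_{x\in S_y}\lambda_x|$. For all $n$ and all $\alpha>1$,*

$$\mathcal K_n\ge\frac n{1-\alpha}\log\sum_yq_yw_y^\alpha. \tag{16}$$

*Moreover, $\mathcal K_n\ge n\Lambda$.*

*Proof.* Apply Lemma 1 to $U\in\mathcal U^1(P_{XY}^{\otimes n})$. The boxes $S_{y_1}\times\dots\times S_{y_n}$, $y^n\in E(u)$, partition $\mathcal X^n$. Summing $\lambda^{\otimes n}$ over this partition gives

$$1=\sum_{y^n\in E(u)}\ \prod_{i=1}^n\ \sum_{x\in S_{y_i}}\lambda_x\qquad\text{in }\mathbb F.$$

By the triangle inequality, $1\le\sum_{y^n\in E(u)}\prod_iq_{y_i}$. Multiply by $P_U(u)^\alpha$ and sum over $u$. By (5),

$$\sum_{u:\,y^n\in E(u)}P_U(u)^\alpha\le\prod_iw_{y_i}^\alpha .$$

Hence $\sum_uP_U(u)^\alpha\le(\sum_yq_yw_y^\alpha)^n$, and (16) follows.

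The dual of (2) maximizes $\sum_x\lambda_xH(Y|X=x)$ over real $\lambda$ with $\sum_x\lambda_x=1$ and $\sum_{x\in S_y}\lambda_x\ge0$ for all $y$. For an optimal $\lambda$ we have $\sum_yq_yw_y=1$ and $\sum_yq_yw_y\log(1/w_y)=\Lambda$. Letting $\alpha\downarrow1$ in (16) gives $\mathcal K_n\ge n\Lambda$. ∎

**Corollary 1.** *For every $P_{XY}\in\hat{\mathcal P}$,*

$$\max_xH(Y|X=x)\le\Lambda\le\mathcal K_\infty\le\mathcal R\le\mathcal K\le\sum_xH(Y|X=x)\le|\mathcal X|\,\Lambda. \tag{17}$$

*Furthermore, let $B$ be any lower bound on $\mathcal K$ over $\hat{\mathcal P}$ that satisfies $B(P^{\otimes n})\ge nB(P)$ for all $P$ and $n$. Then $B\le\mathcal R$.*

*Proof.* The first inequality holds because $a\ge0$ in (2), and it implies the last. Theorems 2 and 3 give the next three.

The cover $E(U)$ itself belongs to $\mathcal U^1$. It is determined by listing, for each $x$, its member whose set contains $x$, and this member has law $P_{Y|X=x}$. Thus $\mathcal K\le\sum_xH(Y|X=x)$, as in the corresponding bound of [2].

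Finally, $nB\le\mathcal K_n$ for all $n$, so $B\le\mathcal K_\infty\le\mathcal R$. ∎

In two cases the linear program of [1] is asymptotically exact.

**Corollary 2.** *Let $P_{XY}\in\hat{\mathcal P}$. Suppose that (a) all $w_y$ are equal, or (b) any two of the sets $S_y$ are nested or disjoint. Then*

$$\Lambda=\mathcal K_\infty=\mathcal R=\max_xH(Y|X=x).$$

*Case (b) includes $X=f(Y)$ and $|\mathcal X|=2$.*

*Proof.* By (17) it suffices to bound $\mathcal R$ from above. In case (a), with $w_y=1/d$, we have $\nu(w^\alpha)=d^{1-\alpha}\nu(w)$, so $\mathcal R=\log d$.

In case (b), let $z\ge0$ have positive row sums $\sum_{y:x\in S_y}z_y$. The maximal sets among those with $z_y>0$, with one symbol chosen for each set, form a cover. Subtract the largest possible multiple of this cover and repeat until some row sum is zero. Each step shrinks the support and lowers all row sums equally. The total weight removed is therefore the smallest row sum of $z$.

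Applied to $w-\delta\mathbf 1_E$ for small $\delta>0$, this procedure shows that every cover $E$ lies in $\mathcal E$. Applied to $w^\alpha$, it gives $\nu(w^\alpha)\ge\min_x\sum_yP_{Y|X}(y|x)^\alpha$. Hence $\mathcal R\le\max_xH(Y|X=x)$. ∎

We now give a family for which a finite field supplies the missing converse. Let $\mathcal X=\mathbb Z_k$ with $k\ge3$, let $1/k\le p<1$, and let $Z$ be a finite RV independent of $X$. The channel from $X$ to $Y$ acts as follows.

- With probability $p$, it reveals $X$ together with the payload $Z$, so that $Y=(X,Z)$.
- With probability $1-p$, it outputs a symbol $\neg j$, where $j$ is uniform on $\mathcal X\setminus\{X\}$.

**Theorem 4.** *This source belongs to $\hat{\mathcal P}$, it satisfies $\Lambda=H^*=H(Y|X)$, and*

$$\mathcal K_\infty=\mathcal R=\max\Big\{H(Y|X),\ \log\frac1p+\sup_{\alpha>1}\Big[H_\alpha(Z)-\frac{\log(kp)}{\alpha-1}\Big]\Big\}. \tag{18}$$

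*For $p=1/k$ and every $n$,*

$$\Lambda=\log k+\frac{H(Z)}k,\qquad\frac{\mathcal K_n}n=\log k+H(Z). \tag{19}$$

*Consequently, over all sources in $\hat{\mathcal P}$ with $|\mathcal X|=k$ and $\Lambda>0$, the supremum of $\mathcal K_\infty/\Lambda$ is $k$ for $k\ge3$ and is $1$ for $k=2$.*

*Proof.* The distributions $P_{Y|X=x}$ are permutations of one another, which gives $\Lambda=H^*=H(Y|X)$. The weights are $w_{(x,z)}=pP_Z(z)$ and $w_{\neg j}=\beta$, where $\beta=(1-p)/(k-1)\le p$.

Give weight $\beta P_Z(z)$ to each cover $\{\neg j,(j,z)\}$, and weight $(p-\beta)P_Z(z)$ to each cover $\{(x,z):x\in\mathcal X\}$. This is a decomposition (5), so the source is in $\hat{\mathcal P}$.

Fix $\alpha>1$ and put $A=p^\alpha\sum_zP_Z(z)^\alpha$ and $A'=\min\{A,\beta^\alpha\}$. For each $j$, spread total weight $A'$ over the covers of the first kind. Spread total weight $A-A'$ over the covers of the second kind. In both cases, spread it in proportion to $P_Z(z)^\alpha$.

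If $p=1/k$, then $A'=A$ and the second kind is unused. So all covers used lie in $\mathcal E$, and

$$\nu(w^\alpha)\ge kA'+A-A'=\min\{kA,\ A+(k-1)\beta^\alpha\}.$$

The second term is $\sum_yP_{Y|X}(y|x)^\alpha$, while

$$\frac{\log(kA)}{1-\alpha}=\log\frac1p+H_\alpha(Z)-\frac{\log(kp)}{\alpha-1}.$$

Thus $\mathcal R$ is at most the right side of (18).

For the converse, we already have $\mathcal K_\infty\ge\Lambda=H(Y|X)$. Choose a prime dividing $k-1$, and apply Theorem 3 over the field of that order with $\lambda_x=1$. Then $\sum_x\lambda_x=k=1$ in the field, $q_{(x,z)}=1$ and $q_{\neg j}=0$. So $\sum_yq_yw_y^\alpha=kA$, and (18) follows from $\mathcal K_\infty\le\mathcal R$.

For $p=1/k$, letting $\alpha\downarrow1$ gives $\mathcal K_n\ge n(\log k+H(Z))$. The decomposition above has entropy $\log k+H(Z)$, and its $n$-fold product attains this bound. A direct computation of $H(Y|X)$ completes (19).

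Letting $H(Z)\to\infty$ shows that the supremum is at least $k$, and (17) shows that it is at most $k$. The case $k=2$ follows from Corollary 2. ∎

**Remark 1.** The converse in [1, Theorem 3] states that a code whose message satisfies (1) has average length at least $\Lambda$. By Theorem 2, $\Lambda$ can be replaced there by $\mathcal R$. By (19), the new bound can be larger by a factor arbitrarily close to $|\mathcal X|$.

## IV. Comparison

We compare the results with those of [1] and with the bounds that follow from minimum entropy coupling.

### Case 1: Three equally likely symbols

For the sources of Theorem 1, $\Lambda=H^*=\log3$. Thus neither [1] nor any lower bound on $H^*$, including those of [5]–[8], gives more than $\log3$. The true value is $\mathcal K=r\log3$.

Each symbol shares a triple with at most 26 others. A greedy colouring with 27 colours therefore gives a five-bit zero-error code if privacy is dropped. So no upper bound on $\mathcal K$ can depend only on the support sizes of the distributions $P_{Y|X=x}$ and $P_{X|Y=y}$.

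This cost disappears over long blocks, since Corollary 2 gives $\mathcal K_\infty=\log3$.

### Case 2: A rarely used payload

For the sources of Theorem 4 with $p=1/k$, the cost persists at every block length. Only about $n/k$ of the $n$ symbols carry a payload, yet every $U$ satisfying (1) must pay for $n$ payloads. If $Z$ is uniform on $N$ values, then $\operatorname{null}(P_{X|Y})=kN$ and $\mathcal K_n/n=\log(kN)$. The upper bound in (3) is then almost attained per letter.

A key can be used better than in (4), even by an encoder that sees only $Y$. The encoder sends three items:

1. one bit telling which kind of symbol occurred;
2. the element of $\mathbb Z_k$ that appears in $Y$, under a one-time pad;
3. a Huffman codeword for $Z$, if there is a payload.

The first and third items are jointly independent of $X$, and the second is independent of $(X,Y)$. Hence

$$\mathbb L(P_{XY},k)\le1+\lceil\log k\rceil+\frac{H(Z)+1}k .$$

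The right side of (4) exceeds $H(Z)$. Thus (4) can be too large by a factor arbitrarily close to $k$, and no sharper estimate of $\mathcal K$ can change this.

**Example 1.** Let $k=3$, $p=1/3$, and let $Z$ consist of 12 fair bits. Then $\Lambda\approx5.585$, whereas $\mathcal R=\mathcal K_n/n\approx13.585$. The bound (4) is about $16.585$ bits, and the code above uses 7 bits on average.

### Case 3: Non-causal decoding

The inequality $\mathcal K_\infty\le\mathcal R$ can be strict.

**Example 2.** Let $\mathcal X=\{1,2,3\}$, and write $13$ for $\{1,3\}$, and so on. Take one symbol of weight $1/3$ for each of the sets $3$, $13$ and $23$. For each of the sets $1$ and $2$, take $N$ symbols of weight $2/(3N)$, distinguished by a payload.

Mixing the partitions $\{1,23\}$, $\{2,13\}$ and $\{1,2,3\}$ equally, with a uniform payload, shows that the source is in $\hat{\mathcal P}$. Every cover contains a symbol with a payload, so (8) gives $\mathcal R\ge\log(3N/2)$.

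Now consider the following nine partitions of $\mathcal X^2$, each completed by single points.

| Partition | Boxes with more than one point |
|---|---|
| 1 | $13\times1,\ \ 2\times13,\ \ 23\times2,\ \ 1\times23$ |
| 2 | $3\times23,\ \ 1\times13,\ \ 2\times23,\ \ 23\times1$ |
| 3 | $3\times13,\ \ 1\times13,\ \ 2\times23,\ \ 13\times2$ |
| 4 | $23\times3,\ \ 23\times1,\ \ 13\times2$ |
| 5 | $13\times3,\ \ 2\times13,\ \ 13\times1,\ \ 23\times2$ |
| 6 | $23\times23,\ \ 1\times23$ |
| 7 | $23\times13$ |
| 8 | $13\times23$ |
| 9 | $13\times13$ |

Ignoring payloads, each box with more than one point occurs a number of times equal to nine times its product weight. The same then holds for single points, since every point is covered nine times. So the uniform distribution on these partitions is a decomposition of the payload-free weights.

Partition 1 is the familiar pinwheel, completed by $3\times3$. Each of its boxes needs at most one payload, so one uniform payload serves them all. For the other partitions we draw one uniform payload per coordinate. Therefore

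$$\mathcal K_\infty\le\frac{\mathcal K_2}2\le\log3+\frac{17}{18}\log N,$$

which is less than $\mathcal R$ for $N>2^{18}$.

## V. Conclusion

We have examined the minimum entropy of the optimizers behind the zero-leakage code of [1], for finite alphabets. The null-space upper bound is attained even when both conditional supports are bounded. The linear-programming lower bound can be strengthened to $\mathcal R$, which is the exact rate under causal decoding and is at least as large as every additive lower bound. With unrestricted decoding, the linear program is asymptotically exact for binary $X$, while its worst-case loss is a factor of $|\mathcal X|$ for larger alphabets. A formula for the unrestricted rate of a general source remains open.
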